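# Efficient Information Communities Can Alternate Between Large and Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Marbach's model of information communities, agents spread uniformly over a circle of topics decide where to consume content, where to produce it, and which topic to produce. We ask whether this homogeneous population is best served by communities of equal size, and show that it need not be. We consider agents whose interest in a topic decays rapidly to a positive baseline, slightly below the cost of reading. We maximize welfare over all community structures in a joint limit in which producers become versatile, the cost approaches the baseline, and the circle grows. The answer depends on a single parameter $\theta$. Above a universal constant $\theta_c\approx0.04878$, efficient structures converge to equal intervals. For $0<\theta<\theta_c$, they converge to a pattern in which large and small communities alternate. The ratio of the two sizes jumps from $1$ to about $2.54$ at $\theta_c$, and diverges as $\theta\to0$. Efficient structures are Nash equilibria, so this also answers Marbach's question of whether an equilibrium can have communities of different sizes.

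## 1 Introduction

Communities in social networks differ widely in size. A natural explanation is that some topics are more popular than others, or that some agents are more able. In this paper we ask whether unequal sizes can be desirable when there are no such differences.

We use the model of Marbach [10]. Topics form a circle, and agents are distributed uniformly on it. An agent's interest in a topic, and its ability to produce content on it, decrease with the distance to the topic. Every item that is read has a cost. Marbach shows that partitions of the circle into short equal intervals are Nash equilibria, and that producers in them *adapt*: they produce a topic closer to the middle of their community than their own.

We study which community structure maximizes total utility. Communities may have any shape and may overlap, and an agent may produce in one community while consuming in another.

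Adaptation gives unequal sizes an advantage. A producer at the edge of a community reaches only half of the agents who care most about its topic. It can recover them by moving its topic inwards. This lowers the quality of its content for every reader in the community, so adaptation is expensive in a large community and cheap in a small one. It can therefore pay to place a small community between two large ones, and to let it take over their border producers.

The contributions of the paper are the following.

- If producers cannot adapt, then equal intervals are optimal, up to the constraint that their length divides that of the circle.
- If they can adapt, we determine the optimal welfare and the shape of all efficient structures in the limit described in the abstract, except for the shape at $\theta=0$ and $\theta=\theta_c$. There is a discontinuous transition from one community size to two. Its constants do not depend on the interest and ability functions within the class we consider.
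- The interval communities of [10] are also inefficient for a fixed, sufficiently wide ability function, when the cost is just above the baseline and the circle is large. This only requires that interest above the baseline has a finite first moment.

Section 2 discusses related work. Sections 3 and 4 give the model, and Section 5 states the results. All proofs are in the appendix.

## 2 Related Work

The closest work is [10] and its successors. Carrington and Marbach [4] find equilibria in which some consumers belong to no community. Li, Carrington and Marbach [9] study their stability for piecewise linear interest and constant ability. Marbach [11] treats a finite population. These papers analyze families of congruent, evenly spaced communities, whereas we optimize over all structures. Zhang and Marbach [16] study efficiency in a different model, where the members of one community divide their time between production and consumption.

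In the spatial models of Salop [13] and of Alesina and Spolaore [1], a planner divides a uniform population into equal parts. Alternating patterns on a circle are known as equilibria in economic geography [6, 15], where they come from trade between cities. Our pattern is a global optimum, and it comes from the choice of topics by producers. It has analogues in physics: the dimerization of a chain [8], and the wetting of an interface by a third phase [3].

We borrow three ideas. That welfare maximizers are equilibria is the usual potential game argument [14]. The case without adaptation uses the rearrangement inequality on the circle [2, 5]. Bounding a one-dimensional energy cell by cell is a standard way to prove periodicity; see for example Müller [12]. We also note that Jagadeesan, Garg and Steinhardt [7] study a different form of symmetry breaking among identical content producers, namely specialization under a recommender system.

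## 3 Content Production and Consumption

The content space $\mathcal R$ is a circle of length $2L$ with distance $d$. Agents have density $1$ on $\mathcal R$. An item on topic $x$ produced by agent $y$ is relevant with probability $g(d(x,y))$. If relevant, it interests agent $z$ with probability $f(d(x,z))$. Reading it costs $c>0$.

The functions $f,g:[0,\infty)\to[0,1]$ are continuous and non-increasing. Only their product enters the utilities, so we normalize $g(0)=1$. Propositions 1 and 2 concern this general model. The later results use the following assumptions.

**Assumption 1.** We have
$$f=f_\infty+\varphi,\qquad g(t)=\gamma(t/\rho),\qquad c=f_\infty+\delta,$$
where $f_\infty,\rho,\delta>0$, the function $\varphi$ is positive and integrable, and $1-\gamma(t)=t^2+o(t^2)$ as $t\to0$.

Here $f_\infty$ is the baseline interest, $\delta$ is the net cost of reading a relevant item on a remote topic, and $\rho$ measures the versatility of producers. Any profile with $\gamma'(0)=0>\gamma''(0)$ takes this form after rescaling $\rho$. We write
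$$\Psi(t)=\int_t^\infty\varphi(\tau)\,d\tau,\qquad M=2\Psi(0).$$

**Assumption 2.** For every $\lambda>1$ we have $\Psi(\lambda t)/\Psi(t)\to0$ as $t\to\infty$.

This covers Gaussian, exponential and stretched exponential decay. The example
$$f(t)=\tfrac12(1+e^{-t^2}),\qquad \gamma(t)=\max\{0,1-t^2\}\tag{1}$$
satisfies both assumptions and, for $\delta<1/2$, all the assumptions of [10].

## 4 Community Structure and Efficiency

A *community structure* is a countable set of communities $C$ with measurable allocations. Agent $z$ spends a fraction $\alpha_C(z)\ge0$ of its time consuming in $C$. Agent $y$ produces in $C$ according to a measure $\beta_C(dx|y)$ of total mass $b_C(y)$. We require $\sum_C\alpha_C\le1$ and $\sum_Cb_C\le1$; other budgets only rescale the utilities. The audience size and the demand function of $C$ are
$$a_C=\int\alpha_C(z)\,dz,\qquad P_C(x)=\int\alpha_C(z)f(d(x,z))\,dz.$$

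Per unit rate, agent $y$ obtains from producing topic $x$ in $C$ the utility
$$v_C(x|y)=g(d(x,y))P_C(x)-c\,a_C.$$
Per unit time, agent $z$ obtains from consuming in $C$ the utility
$$\iint\big[g(d(x,y))f(d(x,z))-c\big]\,\beta_C(dx|y)\,dy.$$
In a *Nash equilibrium*, every agent's allocations maximize its two utilities. The average utilities for consumption and for production coincide [10]. We call their common value the *welfare*,
$$W=\frac1{2L}\sum_C\iint v_C(x|y)\,\beta_C(dx|y)\,dy.$$

**Definition 1.** A structure is *efficient* if it maximizes $W$. It is *aligned* if $\alpha_C=b_C$ for all $C$. It consists of *interval communities* if each $\alpha_C=b_C$ is the indicator function of an interval.

The equilibria constructed in [10] consist of interval communities.

Under Assumption 1, we call $\Lambda=M-W$ the *loss*. We write $\Lambda^*$ for its minimum, and $\Lambda^{\rm al}$ for its infimum over aligned structures. The loss is an average over all production capacity. Unused capacity loses $M$, and capacity used by $y$ for topic $x$ in $C$ loses
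$$M-v_C(x|y)=m_C(x)+\delta a_C+\big(1-g(d(x,y))\big)P_C(x),\tag{2}$$
where
$$m_C(x)=2\Psi(L)+\int(1-\alpha_C(z))\,\varphi(d(x,z))\,dz.$$
The three terms in (2) are non-negative. They account for interested readers who are missed, for the net cost of reading, and for adaptation.

## 5 Results

### 5.1 Existence, and the Case without Adaptation

**Proposition 1.** *An efficient structure exists. Every efficient structure is a Nash equilibrium, after a change on a null set of agents.*

The next result is a benchmark. Let
$$\Phi(\ell)=\int_0^\ell\!\!\int_0^\ell\big[f(d(y,z))-c\big]\,dy\,dz.$$

**Proposition 2.** *Let $f(0)>c$. Every structure in which agents produce only their own topic satisfies*
$$W\le\max_{0<\ell\le2L}\Phi(\ell)/\ell.$$
*Equal interval communities attain this bound if a maximizing $\ell$ divides $2L$. If $\lim_{t\to\infty}f(t)<c$, they approach it as $L\to\infty$.*

Both results are proved in Appendix A.

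### 5.2 Alternating Patterns

**Definition 2.** Let $u\ge0$ and $0\le s\le1$. The *pattern* $\Pi(u,s)$ with unit $t$ has two kinds of communities, whose midpoints alternate at distance $(u+2)t$.

- A *large* community has the consumers within distance $(1+u)t$ of its midpoint, and the producers within distance $(u+s)t$. Each producer chooses the nearest topic within distance $ut$ of the midpoint.
- A *small* community has the consumers within distance $t$ of its midpoint, and the producers within distance $(2-s)t$. Each producer chooses the midpoint as its topic.

Agents spend their full budgets. The ratio of the audience sizes is $1+u$, and $\Pi(0,1)$ consists of equal interval communities. The loss of a pattern will be expressed through the following functions of a parameter $\theta>0$:
$$j(u)=\min_{0\le s\le2}\Big[\theta u(u+s)+\frac{(1+u)s^3+(2-s)^3}{3}\Big],\qquad e(\theta)=\min_{u\ge0}\frac{j(u)}{u+2}.\tag{3}$$

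**Proposition 3.** *The equation $p^3(4-p)^3=2(6p-1)^2$ has a unique root $p_c$ in $(1/6,1/2)$. Let*
$$\theta_c=\frac{p_c^2}2\approx0.04878,\qquad u_c=\frac2{p_c}\Big(1-\sqrt{2p_c-p_c^2/2}\Big)\approx1.5437.$$
*For $\theta\ne\theta_c$, the minimum in (3) is attained at a unique pair $(u^*,s^*)$. Moreover:*

*(a) For $\theta\ge\theta_c$ we have $e(\theta)=1/3$. For $\theta>\theta_c$ we have $(u^*,s^*)=(0,1)$.*

*(b) For $\theta<\theta_c$ we have $e(\theta)<1/3$ and $0<s^*<1$. The function $u^*(\theta)$ is non-increasing, and it tends to $u_c$ as $\theta\uparrow\theta_c$.*

*(c) We always have $e(\theta)\le\sqrt{32\theta/3}$. As $\theta\to0$, we have $e(\theta)\sim\sqrt{32\theta/3}$, $u^*\sim\sqrt{8/(3\theta)}$ and $s^*\to0$.*

The proof is in Appendix B. Note that the optimal size ratio never lies strictly between $1$ and $2.54$.

### 5.3 Optimal Welfare

Define a length $r$, a loss scale $\eta$, and the parameter $\theta$ by
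$$\Psi(r)=\frac{r^3}{\rho^2},\qquad \eta=\frac{2f_\infty r^3}{\rho^2},\qquad\theta=\frac{\delta\rho^2}{f_\infty r^2}.$$
The first equation has a unique solution, and $r\to\infty$, $r/\rho\to0$ and $\eta\to0$ as $\rho\to\infty$. The parameter $\theta$ compares the net cost of reading with the cost, per reader, of adapting over the distance $r$.

**Definition 3.** Fix $f$ and $\gamma$ satisfying Assumptions 1 and 2. A *scaling sequence* is a sequence of parameters $(\rho,\delta,L)$ such that
$$\rho\to\infty,\qquad\theta\to\theta_0\in[0,\infty),\qquad L\sqrt\theta/r\to\infty.$$

The last condition says that the circle has room for many periods of the optimal pattern.

**Proposition 4.** *Along every scaling sequence the following hold.*

*(a) We have $\Lambda^*=(1+o(1))\,\eta\,(\theta+e(\theta))$.*

*(b) If $\theta_0>0$, then $\Lambda^{\rm al}=(1+o(1))\,\eta\,(\theta+1/3)$, and equal interval communities achieve this value.*

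*(c) If $\theta_0=0$, then $\Lambda^{\rm al}/\Lambda^*\to\infty$.*

The proof is in Appendices C and D. Thus equal intervals have asymptotically minimal loss if and only if $\theta_0\ge\theta_c$. Below the threshold, eventually no aligned structure is efficient, whatever the shapes and sizes of its communities. In example (1) we have $r^2\sim2\log\rho$, and the transition occurs at
$$c=\tfrac12+(\theta_c+o(1))\,\rho^{-2}\log\rho.$$

### 5.4 Shape of Efficient Structures

**Proposition 5.** *Consider a scaling sequence with $\theta_0\notin\{0,\theta_c\}$, and structures with $\Lambda=(1+o(1))\Lambda^*$, for example efficient ones. Fix $N,\xi>0$. For every $y$ outside a set of measure $o(L)$, there is a translate of the pattern $\Pi(u^*(\theta_0),s^*(\theta_0))$ with unit $r$ that has the following property. If a community of the pattern has consumers $D$ and producers $S$, and $D$ meets $[y-Nr,y+Nr]$, then some community $C$ of the structure satisfies*
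$$\|\alpha_C-\mathbf 1_D\|_1+\|b_C-\mathbf 1_S\|_1\le\xi r.$$

The proof is in Appendix E. Marbach asks in the conclusions of [10] whether a Nash equilibrium can have communities of different sizes. Propositions 1, 3 and 5, applied to example (1), show that this happens under his assumptions. For suitable parameters it happens in every equilibrium of maximal welfare, and the ratio of the sizes can be arbitrarily large.

### 5.5 Fixed Versatility

The last result needs neither Assumption 2 nor the limit $\rho\to\infty$.

**Proposition 6.** *Let Assumption 1 hold with $\int_0^\infty\Psi<\infty$, and let $N>1$. There is a $\rho_0$ such that for each $\rho\ge\rho_0$, all sufficiently small $\delta$, and then all sufficiently large $L$, every structure of interval communities has loss at least $N\Lambda^*$.*

The proof is in Appendix F.

### 5.6 Discussion

In the alternating pattern, a fraction $(1-s^*)/(2-s^*)$ of the producers of a small community consume in a neighboring large one. This fraction is about $19\%$ at the transition, and it tends to one half as $\theta\to0$. The advantage of unequal sizes disappears if producers cannot adapt (Proposition 2). For $\theta_0>0$ it also disappears if they must produce where they consume (Proposition 4(b)).

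Our comparisons concern the loss. Along a scaling sequence, the welfare of the best equal intervals and the optimal welfare both tend to $M$. The gain in welfare is therefore small, even though the change in structure is large.

## 6 Conclusions

We have shown that a uniform population can be best served by communities of two different sizes, and we have located the transition exactly in a scaling limit. We have not determined the efficient structures for arbitrary fixed $f$, $g$ and $c$. In particular, it remains open whether two sizes always suffice on a large circle.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $V_C(y)=\max_xv_C(x|y)$. A maximizer can be chosen measurably, so it suffices to maximize $\sum_C\int b_CV_C$.

Take a maximizing sequence, and number the communities of each structure by decreasing audience size. The $n$th audience has size at most $2L/n$, and $|V_C|\le(1+c)a_C$. Hence the communities after the $n$th contribute at most $(1+c)(2L)^2/n$ in absolute value.

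Pass to a subsequence along which each $\alpha_C$ and each $b_C$ converges weak-\* in $L^\infty$. The limits satisfy the budget constraints. The functions $P_C$ converge pointwise and are equicontinuous, so $P_C$ and $V_C$ converge uniformly. Thus each $\int b_CV_C$ converges, and by the tail bound the limit is efficient.

The utilities that the communities offer to an agent are absolutely summable over $C$. Best responses therefore exist and can be chosen measurably. With production fixed, $W$ is the average utility of consumers. With consumption fixed, it is the average utility of producers. If a set of consumers, or of producers, of positive measure did not use best responses, then switching them would increase $W$. Changing the remaining null set affects no other agent. ∎

*Proof of Proposition 2.* Let $k=f-c$, and let $w>0$ be the claimed bound. A community contributes $\iint\alpha_C(z)b_C(y)k(d(y,z))\,dy\,dz$ to $2LW$. This is linear in $\alpha_C$ and in $b_C$. We may therefore replace each in turn by an indicator function of the same mass without decreasing it.

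The rearrangement inequality [2, 5] states that, for non-increasing $k$ and sets $A,B\subseteq\mathcal R$ of given measures, $\int_A\int_Bk(d(y,z))$ is maximal for concentric intervals. For lengths $a\ge b$, direct integration gives the value
$$\Phi\Big(\frac{a+b}2\Big)-\Phi\Big(\frac{a-b}2\Big).$$
If $k((a-b)/2)\ge0$, this is at most $\Phi((a+b)/2)\le w(a+b)/2$.

Otherwise let $t<(a-b)/2$ be the first zero of $k$, and shorten the longer interval to length $b+2t$. This removes only pairs with $k\le0$. So the value is at most $\Phi(b+t)-\Phi(t)\le w(a+b)/2$. Summing over communities gives $W\le w$.

Equal intervals of length $\ell$ have welfare $\Phi(\ell)/\ell$. If $\lim f<c$, then $\Phi(\ell)<0$ beyond a length that does not depend on $L$. For large $L$ the maximizing $\ell$ is then independent of $L$, and it is approximated by divisors of $2L$. ∎

## B Proof of Proposition 3

The derivative in $s$ of the bracket in (3) is $u(\theta+s^2)-4(1-s)$, which is strictly increasing. Hence the minimizer $s=s(u)$ is unique. It equals $0$ for $u\ge4/\theta$. Otherwise it lies in $(0,1]$ and satisfies
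$$u=\frac{4(1-s)}{\theta+s^2},\qquad s'(u)=-\frac{\theta+s^2}{2us+4}.\tag{4}$$
Since $j(u)\ge\theta u^2+2/3$, the minimum defining $e(\theta)$ is attained. Also $e(\theta)\le j(0)/2=1/3$.

**The threshold.** Using $s^3+(2-s)^3=2+6(1-s)^2$, we obtain
$$j(u)-\frac{u+2}3=\min_{0\le s\le1}\Big[\theta u^2-u\Big(\frac{1-s^3}3-\theta s\Big)+2(1-s)^2\Big].\tag{5}$$
Put $p=\sqrt{2\theta}$. The right side is negative for some $u\ge0$ if and only if
$$B(p):=\max_{0\le s\le1}\Big[\frac{1-s^3}3-\frac{p^2s}2-2p(1-s)\Big]>0.$$
The function $B$ is continuous and strictly decreasing. For $p\le1/2$ the maximum is at $s^2=2p-p^2/2$, and
$$B(p)=\tfrac13-2p+\tfrac23\big(2p-p^2/2\big)^{3/2}.$$
Thus $B(1/6)>0>B(1/2)$. On $(1/6,1/2)$, the equation $B(p)=0$ is equivalent to the one that defines $p_c$.

Hence $e(\theta)<1/3$ exactly when $\theta<\theta_c$. At $\theta_c$, the expression (5) vanishes exactly for $u=0$ and $u=u_c$. For $u>0$ the value $j(u)$ increases strictly with $\theta$, so $u=0$ is the only minimizer for $\theta>\theta_c$. This proves (a).

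**Uniqueness.** Let $\theta<\theta_c$. The function $j$ is continuously differentiable, with $j'=2\theta u+\theta s+s^3/3$. For $u>4/\theta$ we have $j''=2\theta$. For $u<4/\theta$, (4) gives
$$j''=2\theta-\tfrac14H(s),\qquad H(s)=\frac{(\theta+s^2)^3}{\theta+2s-s^2}.$$
The sign of $H'$ is that of $4\theta s+5s^2-2s^3-\theta$, which is increasing on $[0,1]$. So $H$ first decreases and then increases, and $H(0)=\theta^2<8\theta$. Since $s(u)$ is decreasing, $j''$ changes sign at most once, from negative to positive.

The derivative of $j(u)/(u+2)$ has the sign of $F=(u+2)j'-j$. We have $F(0)=2\theta>0$ and $F'=(u+2)j''$. Therefore $j(u)/(u+2)$ has at most one local minimum in $(0,\infty)$. As $u=0$ is not optimal, $u^*$ is unique and positive. Moreover $\theta u^*<4$, since otherwise $j(u^*)/(u^*+2)\ge4u^*/(u^*+2)>1/3$. So $0<s^*<1$.

**Monotonicity.** We have
$$\frac{\partial}{\partial\theta}\,\frac{j(u)}{u+2}=\frac{u}{u+2}\,\big(u+s(u)\big).$$
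For $\theta\le1$ this is strictly increasing in $u$, because $|s'|\le1/2$ by (4). Consequently a minimizer for a smaller $\theta$ is at least as large as any minimizer for a larger $\theta$. In particular $u^*(\theta)\ge u_c$ for $\theta<\theta_c$. The limit of $u^*$ as $\theta\uparrow\theta_c$ is a positive minimizer at $\theta_c$, so it equals $u_c$. This proves (b).

**Small $\theta$.** Taking $s=0$ and $u=\sqrt{8/(3\theta)}$ gives $e(\theta)\le\sqrt{32\theta/3}$. Since $j\ge2/3$, it follows that $u^*\to\infty$ as $\theta\to0$, and then $s^*\to0$ by (4). Hence
$$e(\theta)\ge(1-o(1))\Big(\theta u^*+\frac8{3u^*}\Big).$$
Comparing the two bounds proves (c). ∎

## C Core Configurations

A *core configuration* is a non-empty finite family of closed intervals on a circle, called *cores*, separated by gaps of length at least $2$. Core $i$ has half-length $u_i\ge0$, and $d_i(y)$ is the distance from $y$ to it. Fix $K\ge136$ and put
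$$\tau_i(y)=\theta u_i+(1+u_i)d_i(y)^2,\qquad h(y)=\min\{K,\min_i\tau_i(y)\}.$$
Appendix D shows that $\eta(\theta+h)$ is asymptotically a lower bound on the loss of a producer.

A *segment* is the interval between the midpoints of two consecutive cores. Its *shape* is $(u,u',G)$, where $u\ge u'$ are the half-lengths of the two cores and $G$ is the length of the gap. Its length is $u+u'+G$.

**Lemma 1.** *The mean of $h$ over any segment is at least $e(\theta)$. If $\theta\to\theta_0\in(0,\infty)\setminus\{\theta_c\}$ and the means over a sequence of segments tend to $e(\theta_0)$, then their shapes tend to $(u^*(\theta_0),0,2)$.*

*Proof.* The function $h$ is non-decreasing in $\theta$. By Proposition 3(a) we may therefore replace $\theta$ by $\min\{\theta,1\}$. We unroll the circle into a periodic configuration on the line, and write $e=e(\theta)$.

The segment consists of two half-cores, two unit intervals next to them, and a middle part of length $G-2$ on which $h\ge1$. On a half-core, every other core has $\tau_i\ge4$. In the gap, every core other than the two adjacent ones has $\tau_i\ge4(1+u')^2$. We distinguish three cases.

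*Case 1: $\theta u\ge4$.* Then $u\ge4$ and $\int h\ge4u+G-2\ge u+u'+G$. The mean is at least $1\ge3e$.

*Case 2: $\theta u<4$ and $u'\ge32$.* On the half-cores, $h$ equals $\theta u$ and $\theta u'$. At a point of the gap at distance $t\le1$ from a core, we have $h\ge33t^2$. With $n=u+u'\ge64$, Proposition 3(c) gives
$$\int h\ge\frac{\theta n^2}2+22+G-2\ge n\sqrt{44\theta}+G-2\ge2en+G-2\ge\frac32e\,(n+G).$$

*Case 3: $\theta u<4$ and $u'<32$.* Both $K$ and $4(1+u')^2$ are at least $\theta u'+4(1+u')$. Joining the two unit intervals into $[0,2]$, we obtain $\int h\ge J+G-2$, where
$$J=\theta(u^2+u'^2)+\int_0^2\min\big\{\theta u+(1+u)t^2,\ \theta u'+(1+u')(2-t)^2\big\}\,dt.$$
The first function in the minimum increases and the second decreases. So the integral is a minimum over the point $s\in[0,2]$ at which we switch between them. With $l=1+u$ and $l'=1+u'$, this gives
$$\frac J{l+l'}+\theta=\theta\,\frac{l^2+l'^2}{l+l'}+\min_{s}\frac{\theta(l-l')(s-1)+\big(ls^3+l'(2-s)^3\big)/3}{l+l'}.$$
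Replace $(l,l')$ by $(l/l',1)$. The last term is unchanged, and the first term on the right decreases by at least $\theta u'$. For $u'=0$ we have $J=j(u)$. Hence, with $v=l/l'-1$,
$$\int(h-e)\ge(u+u'+2)\Big[\theta u'+\frac{j(v)}{v+2}-e\Big]+\frac23(G-2)\ge0.\tag{6}$$

This proves the first claim. For the second, Cases 1 and 2 are eventually excluded, and $u,u'$ are bounded in Case 3. Then (6) forces $G\to2$ and $u'\to0$. By continuity and the uniqueness in Proposition 3, it also forces $v\to u^*(\theta_0)$. ∎

## D Proof of Proposition 4

Fix a scaling sequence. By Assumption 2 we can choose $\varepsilon\to0$ so slowly that
$$\frac{\Psi((1-\varepsilon)r)}{\Psi(r)}\to\infty,\qquad\frac{\Psi((1+\varepsilon)r)}{\Psi(r)}\to0.\tag{7}$$
Recall that $\eta=2f_\infty\Psi(r)$.

### D.1 Upper Bounds

Let $(u,s)$ be a minimizer in (3), or let $(u,s)=(0,1)$. By Proposition 3, $u+2=O(\theta^{-1/2})$. So there is a unit $t\ge(1+\varepsilon)r$ with $t\sim r$ for which the period $2(u+2)t$ divides $2L$. Consider $\Pi(u,s)$ with this unit.

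Producers adapt by at most $2t=o(\rho)$, and $P_C\le f_\infty a_C+M=(1+o(1))f_\infty a_C$. Take a producer who adapts by $\Delta t$ in a community with audience size $2lt$. The last two terms of (2) then sum to $(1+o(1))\,\eta\,l(\theta+\Delta^2)$. Their integral over one period is
$$(1+o(1))\,2t\eta\,\big[\theta(u+2)+j(u)\big].$$

The first term of (2) is at most $\Psi(t_1)+\Psi(t_2)$, where $t_1,t_2\ge t$ are the distances from the topic to the two ends of the audience. Its integral over one period is at most
$$2\int_t^\infty\Psi+8t\Psi(t).\tag{8}$$
For large $\tau$ we have $\Psi(2\tau)\le\Psi(\tau)/4$, and so $\int_t^\infty\Psi\le2t\Psi(t)$. By (7), the quantity (8) is $o(t\eta)$. This is negligible because $j\ge2/3$. The loss of the pattern is therefore
$$(1+o(1))\,\eta\Big(\theta+\frac{j(u)}{u+2}\Big),$$
which gives the upper bounds in (a) and (b).

### D.2 From Structures to Cores

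Put $r'=(1-2\varepsilon)r$ and $\varepsilon'=2\varepsilon/(1-2\varepsilon)$, and fix $K\ge136$.

**Lemma 2.** *Far enough along the scaling sequence, every structure satisfies one of two alternatives. Either*
$$\Lambda\ge\eta\big(\theta+\min\{1,K\sqrt\theta\}\big),\tag{9}$$
*or, with lengths measured in units of $r'$, there is a core configuration in which each core is owned by a community and the following hold.*

*(i) Let $C$ own core $i$, and let $I_i$ be the open $1$-neighborhood of the core. The integral of $1-\alpha_C$ is at most $\varepsilon'|I_i|$ over $I_i$, and at most $\varepsilon'$ over each unit interval next to the core. In particular,*
$$w_C:=\frac{\int\alpha_C}{2(1-\varepsilon')}\ge1+u_i.$$

*(ii) Let $d_C(y)$ be the distance from $y$ to the nearest core of $C$, and let*
$$\lambda_C(y)=\min\{K,\ \theta(w_C-1)+w_Cd_C(y)^2\},$$
*with $\lambda_C=K$ if $C$ owns no core. Then $\lambda_C\ge h$. Capacity used by $y$ in $C$ loses at least $(1-o(1))\eta(\theta+\lambda_C(y))$, uniformly over structures, $C$ and $y$. Unused capacity loses at least $\eta(\theta+K)$.*

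*Proof.* Call $x$ *good for* $C$ if $m_C(x)\le\eta(\theta+K)$. These topics form a closed set. Production on a topic that is not good loses at least $\eta(\theta+K)$. So does unused capacity, because $\eta\to0$.

If $x$ is good for $C$, then in the original units
$$\int_{d(x,z)\le r}(1-\alpha_C(z))\,dz\le2\varepsilon r=\varepsilon'r'.\tag{10}$$
Otherwise the monotonicity of $\varphi$ would give $m_C(x)\ge2\Psi((1-\varepsilon)r)-2\Psi(r)$, contradicting (7).

Suppose that $x$ is good for $C$ and that $x'$ is good for $C'\ne C$. Since $(1-\alpha_C)+(1-\alpha_{C'})\ge1$, their intervals of radius $r$ overlap in length at most $4\varepsilon r$. Hence $d(x,x')\ge2r'$.

Now use units of $r'$. Let $O$ be the union of the open intervals of radius $1$ around all good topics. Intervals that belong to different communities are disjoint, so each component $I$ of $O$ belongs to one community $C$.

A compact subset of $I$ has a finite cover by such intervals in which no point is covered more than twice. This cover has at most $|I|$ members. By (10), we get $\int_I(1-\alpha_C)\le\varepsilon'|I|$.

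If $O$ is empty, then (9) holds. If $O$ is the whole circle, then production on a good topic loses at least $(1-\varepsilon')\eta\theta L/r$, by the second term of (2). As $L\sqrt\theta/r\to\infty$, (9) holds again.

In all other cases, remove a unit interval from both ends of each component to obtain the cores. The cores contain all good topics, and their endpoints are good. This proves (i), which implies $\lambda_C\ge h$.

Finally, let $y$ produce a topic that is good for $C$. The second term of (2) equals $(1-o(1))\eta\theta w_C$. The topic is at distance at least $d_C(y)$ from $y$. Since $P_C\ge f_\infty a_C$, $\gamma$ is non-increasing and $r/\rho\to0$, the third term is at least $(1-o(1))\eta w_C\min\{d_C(y)^2,K\}$. Adding the two terms proves (ii). ∎

### D.3 Lower Bounds

For (a), note that $\min\{1,K\sqrt\theta\}\ge3e(\theta)$, so (9) implies the required bound. In the other alternative, Lemmas 2 and 1 give
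$$\Lambda\ge(1-o(1))\,\eta\,(\theta+\operatorname{mean}h)\ge(1-o(1))\,\eta\,(\theta+e(\theta)).$$

For (b) and (c), we show that every aligned structure satisfies
$$\Lambda\ge(1-o(1))\,\eta\Big(\theta+\min\big\{1/3,\sqrt{\theta K/3}\big\}\Big).\tag{11}$$
This follows from (9), so consider the other alternative. Outside the sets $I_i$ we have $h\ge1$. Let $C$ own core $i$, and write $u=u_i$. On $I_i$ we have $d_C=d_i\le1$, and therefore
$$\lambda_C\ge\min\{\theta u,1\}+\min\{1+u,K-1\}\,d_i^2.$$
Since $b_C=\alpha_C$, part (i) of Lemma 2 gives
$$\frac1{|I_i|}\int_{I_i}b_C\lambda_C\ge(1-3\varepsilon')\Big[\min\{\theta u,1\}+\frac13\min\Big\{1,\frac{K-1}{1+u}\Big\}\Big].$$
The bracket is at least $1/3$ if $\theta u\ge1$ or $1+u\le K-1$. Otherwise it is at least
$$\frac{\theta(1+u)}2+\frac{K-1}{3(1+u)}\ge\sqrt{\theta K/3}.$$
Together with part (ii), this proves (11).

If $\theta_0>0$, we take $K\ge1/\theta_0$ and obtain (b). If $\theta_0=0$, then (11), part (a) and Proposition 3(c) give $\liminf\Lambda^{\rm al}/\Lambda^*\ge\sqrt{K/32}$. Since $K$ is arbitrary, (c) follows. ∎

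## E Proof of Proposition 5

Take $K=136$. Alternative (9) is eventually excluded by Proposition 4(a), so Lemma 2 provides cores. We use units of $r'$, in which the circle has length $2T$ with $T\to\infty$. We write $u^*,s^*$ for the values at $\theta_0$. Let
$$Z=\sum_Cb_C(\lambda_C-h)+\Big(1-\sum_Cb_C\Big)(K-h)\ge0.$$
Lemma 2 and Proposition 4(a) give
$$\sum_{\text{segments}}\Big[\int\big(h-e(\theta)\big)+\int Z\Big]=o(T).$$
Both integrals in each bracket are non-negative, the first by Lemma 1.

Call a segment *typical* if its bracket is at most $\zeta$ times its length. If $\zeta\to0$ slowly enough, the other segments have total length $o(T)$. Since each has length at least $2$, their number is $o(T)$ as well. By Lemma 1, the shapes of typical segments tend uniformly to $(u^*,0,2)$. In particular, $\int Z\to0$ uniformly on them.

Call a core *typical* if both adjacent segments are typical. Let $i$ be a typical core with owner $C$. Its half-length is $u^*+o(1)$ or $o(1)$. Let $S_i$ be the concentric interval of half-length $u^*+s^*$ or $2-s^*$, respectively. The two definitions agree when $u^*=0$.

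**Producers in $S_i$.** In the limiting shape, the functions $\tau$ of the two adjacent cores cross at distance $s^*$ from the larger core, by (4). Their common value is $(2-s^*)^2<4$, while all other cores have $\tau\ge4$ on the segment.

Thus, at any fixed positive distance from the ends of $S_i$, the function $\tau_i$ is smaller than $K$ and than all the other functions $\tau$ by a margin bounded away from zero. Capacity that is not used in $C$ contributes at least this margin to $Z$. Hence
$$\int_{S_i}(1-b_C)\to0.$$

**Consumers.** Consider the points of $S_i$ within distance $s^*/2$ of the core. They have measure at least $s^*>0$. There we eventually have $d_C=d_i$ and $h=\tau_i<4$, so
$$\lambda_C-h\ge\min\{K-4,\ \theta(w_C-1-u_i)\}.$$
Since $\int Z\to0$, it follows that $w_C-1-u_i\to0$. With part (i) of Lemma 2, this gives $\|\alpha_C-\mathbf 1_{I_i}\|_1\to0$. In particular, different typical cores have different owners.

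**Producers outside $S_i$.** The limits above are uniform over typical cores. The lengths of their intervals $S_i$ sum to $2T-o(T)$, and the total production capacity is $2T$. Writing $C(i)$ for the owner of core $i$, we obtain
$$\sum_{i\text{ typical}}\ \int_{\mathcal R\setminus S_i}b_{C(i)}=o(T).$$
Hence $\|b_{C(i)}-\mathbf 1_{S_i}\|_1\le\xi/2$ for all but $o(T)$ cores.

Remove the points within distance $2N+4(u^*+2)$ of one of these exceptional cores or of a segment that is not typical. They have measure $o(T)$. Around each remaining point, consecutive segments share a core, so the half-lengths of the cores alternate between $u^*+o(1)$ and $o(1)$. The gaps have length $2+o(1)$. The window meets a bounded number of the intervals $I_i$, so these and the corresponding $S_i$ agree with a translate of $\Pi(u^*,s^*)$ up to $o(1)$. Since $r'/r\to1$, the result follows. ∎

## F Proof of Proposition 6

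**Lower bound for interval communities.** Fix $\rho$, and choose $\ell_0\ge1$ with $(1-g(1/2))f_\infty\ell_0\ge\Psi(1)$. Consider an interval community of length $\ell$. If $\ell\le\ell_0$, each member loses at least $2\Psi(\ell_0/2)$. If $\ell>L$, each member loses at least $\delta L$.

Let $\ell_0<\ell\le L$, and consider a member within distance $1/2$ of an endpoint. If it adapts by at least $1/2$, the third term of (2) is at least $\Psi(1)$. Otherwise its topic $x$ is within distance $1$ of the endpoint, and
$$m_C(x)\ge2\Psi(L)+\int_1^{L}\varphi\ge\Psi(1).$$
These members have measure $1$. So the mean loss in the community is at least $\delta\ell+\Psi(1)/\ell\ge2\sqrt{\delta\Psi(1)}$.

Agents outside all communities lose $M$. For small $\delta$ and large $L$, every structure of interval communities therefore has
$$\Lambda\ge2\sqrt{\delta\Psi(1)}.$$

**Upper bound for $\Lambda^*$.** Take the pattern $\Pi(u,0)$ with unit $t$, and let $\ell=2(1+u)t$ be the larger audience size. By (2) and (8), its loss is at most $\delta\ell+\sigma/\ell$, where
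$$\sigma=2\int_t^\infty\Psi+8t\Psi(t)+4t\big(1-\gamma(2t/\rho)\big)(2tf_\infty+M).$$
Since $\Psi$ is monotone and integrable, the first two terms tend to $0$ as $t\to\infty$. We can therefore choose $t$, and then $\rho_0$, such that $\sigma\le\sigma_0:=\Psi(1)/(4N^2)$ for all $\rho\ge\rho_0$.

For small $\delta$ and large $L$, choose $\ell$ within a factor $2$ of $\sqrt{\sigma_0/\delta}$ such that the period $\ell+2t$ divides $2L$. Then
$$\Lambda^*\le4\sqrt{\delta\sigma_0}=\frac2N\sqrt{\delta\Psi(1)},$$
which completes the proof. ∎
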